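\documentclass[10pt,reqno]{amsart}
\usepackage[a4paper,margin=30mm]{geometry}
\usepackage{amsmath,amssymb,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\eps}{\varepsilon}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prob}[thm]{Problem}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\begin{document}

\title[Sharp estimates at the vacuum for one-dimensional MFGs]{Sharp estimates at the vacuum for one-dimensional first-order mean-field games with smooth potentials and congestion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study one-dimensional first-order mean-field games (MFGs) with local interactions near points where the density, $m$, vanishes. The Hamiltonian may depend on time and space and need not be separable. We assume that it is smooth in all its variables, including the pressure $m^\theta$, $\theta>0$, and that it satisfies a strict form of Lions' monotonicity condition, both up to the vacuum.
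First, for smooth positive solutions, we bound the interior Lipschitz norm of $m^{3\theta/2}$ and the interior $C^{1/3}$ norm of the gradient of the value function, $u$. The constants depend on upper bounds for $m$ and $|u_x|$, but not on a lower bound for $m$.
Next, we consider the planning problem on the torus with coupling $m^\theta$, a uniformly convex Hamiltonian with bounded second and third derivatives, and a smooth potential of any size. We prove that $m^{3\theta/2}$ is locally Lipschitz at intermediate times for every minimizer of finite cost.
Finally, we show that the exponents are optimal: a smooth potential can produce exactly this singularity from constant initial and terminal densities.
\end{abstract}

\maketitle

\section{Introduction}

A mean-field game describes the equilibrium of a large population in which each agent pays a cost that depends on the distribution of the others \cite{LL,HMC}. When the agents move deterministically and react only to the density at their own position, the equilibrium solves a first-order system. This system is elliptic in space-time where the density is positive, and it degenerates at the vacuum. Here, we determine how much regularity survives this degeneracy in one space dimension when the environment is not homogeneous.

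Our starting point is the planning problem studied by Di Francesco, Duisembay, Gomes, and Ribeiro in \cite{DDGR}, with a power coupling. Let $\T=\R/\mathbb Z$, $T>0$, and $\theta>0$.

\begin{prob}\label{prob:mfg}
Given a convex Hamiltonian $H:\R\to\R$, a potential $V:[0,T]\times\T\to\R$, and probability measures $m_0,m_T$ on $\T$, find $u$ and $m\ge0$ such that
\begin{equation}\label{eq:mfg}
\begin{cases}
-u_t+H(u_x)+V(t,x)=m^\theta,\\
m_t-(mH'(u_x))_x=0,
\end{cases}
\end{equation}
with $m(0,\cdot)=m_0$ and $m(T,\cdot)=m_T$.
\end{prob}

Set $L(v)=\sup_p[-pv-H(p)]$ and $G(m)=m^\theta/(1+\theta)$. Then, \eqref{eq:mfg} is the optimality system of the following problem.

\begin{prob}\label{prob:min}
Minimize
\[
\J(m,v)=\int_0^T\!\!\int_\T\big(L(v)+G(m)-V\big)\,m\,dx\,dt
\]
among weakly continuous curves of probability measures $m\in L^{1+\theta}((0,T)\times\T)$ joining $m_0$ to $m_T$ and velocities $v\in L^2(m\,dx\,dt)$ with $m_t+(mv)_x=0$.
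\end{prob}

Weak solutions and Sobolev estimates for such problems were obtained in \cite{GMST,OPS}, and $L^\infty$ bounds in \cite{LS}. Classical solutions are known for couplings that tend to $-\infty$ at the vacuum \cite{Lions,M22,P23} and, in one dimension, for positive data and Hamiltonians independent of $(t,x)$ \cite{MM}.

The regularity at the vacuum has been studied for $H(p)=p^2/2$ and $V=0$. Cardaliaguet, Munoz, and Porretta \cite{CMP} proved that $m$ is continuous. For a class of data supported on one interval, they also showed that $m^\theta\in C^\beta$ and $u\in C^{1,\beta/2}$ for some $\beta>0$. For non-degenerate data supported on one interval, Munoz \cite{M26} proved that $m^\theta$ is Lipschitz, that $u\in C^{1,1/2}$, and that the free boundary is smooth. If also $\theta=2$, Problem \ref{prob:min} on $\R$ is Matytsin's problem from random matrix theory. In that case, the minimizer is a free Brownian bridge \cite{G}, and Biane's estimates \cite{B} show that $m^3$ is Lipschitz in $x$.

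A potential breaks the structure behind these results. The displacement convexity of \cite{GS}, the conserved quantities of \cite{GNS}, and their particle versions in \cite{DDGR} all require $V_x=0$. The bounds for $m$ and $1/m$ in \cite{BFG} require a small potential.

Our main estimate needs neither this structure nor a variational formulation. It concerns the system
\begin{equation}\label{eq:gen}
\begin{cases}
-u_t+\cH(t,x,u_x,m^\theta)=0,\\
m_t-\big(m\,\cH_p(t,x,u_x,m^\theta)\big)_x=0,
\end{cases}
\end{equation}
under the following assumptions on $\cH=\cH(t,x,p,q)$.
\begin{itemize}
\item[(A1)] $\cH\in C^\infty(\R^3\times[0,\infty))$.
\item[(A2)] $\cH_{pp}>0$, and $p\mapsto\cH_p$ maps $\R$ onto $\R$.
\item[(A3)] $\theta q\,\cH_{pq}^2<-4\cH_q\cH_{pp}$ for all $q\ge0$.
\end{itemize}
For $q>0$, (A3) is the strict form of Lions' uniqueness condition \cite{Lions}. At $q=0$, it says that $\cH_q<0$. Besides \eqref{eq:mfg}, these assumptions cover the congestion Hamiltonians
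\[
\frac{p^2}{2(1+m)^\alpha}+V(t,x)-m,\qquad 0\le\alpha\le2,
\]
and couplings $k(t,x)m^\theta$ with $k$ smooth and positive. We call $q=m^\theta$ the \emph{pressure} and $v=-\cH_p(t,x,u_x,q)$ the \emph{velocity}.

\begin{thm}\label{thm:main}
Assume (A1)--(A3). Let $O\subset\R^2$ be open and bounded, let $O'\Subset O$ be a disc, and let $M>0$. There exists $C=C(\cH,\theta,O,O',M)$ such that every smooth solution of \eqref{eq:gen} in $O$ with $0<m\le M$ and $|u_x|\le M$ satisfies
\begin{equation}\label{eq:key}
q_x^2+q\,v_x^2\le C\big(|q_x|+|v_x|\big)\qquad\text{in }O'.
\end{equation}
Moreover,
\begin{equation}\label{eq:holder}
\|q_t+vq_x\|_{L^\infty(O')}+\|m^{3\theta/2}\|_{C^{0,1}(O')}+\|(u_t,u_x)\|_{C^{1/3}(O')}\le C.
\end{equation}
\end{thm}

Because $C$ does not depend on $\inf m$, the Lipschitz and H\"older bounds pass to limits that contain vacuum. To apply them to the planning problem, we assume that
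\begin{itemize}
\item[(A4)] $V\in C^\infty([0,T]\times\T)$, $H\in C^\infty(\R)$, and $\Lambda^{-1}\le H''\le\Lambda$, $|H'''|\le\Lambda$ for some $\Lambda>0$.
\end{itemize}
Under (A4), Problem \ref{prob:min} has a unique minimizer whenever its value is finite, by the direct method and strict convexity in $(m,mv)$.

\begin{thm}\label{thm:plan}
Assume (A4). Let $m_0,m_T$ be probability measures for which Problem \ref{prob:min} has finite value, and let $(m,v)$ be the minimizer. Then, for each $\delta>0$, the function $m^{3\theta/2}$ is Lipschitz on $[\delta,T-\delta]\times\T$, with a bound independent of $m_0$ and $m_T$. In particular, $m^\theta\in C^{2/3}_{\rm loc}((0,T)\times\T)$.

Furthermore, there exists $\tau_0=\tau_0(H,V)>0$ with the following property. For each open interval $I\subset(0,T)$ of length at most $\tau_0$, there is $u\in C^{1,1/3}_{\rm loc}(I\times\T)$ that solves the first equation of \eqref{eq:mfg} at every point of $I\times\T$ and satisfies $v=-H'(u_x)$ a.e.\ in $\{m>0\}$.
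\end{thm}

There is no restriction on the size of $V$, on $T$, or on the supports of the data. The theorem also applies to variational MFGs with a terminal cost, because their minimizers solve Problem \ref{prob:min} between their own marginals.

For $V=0$, smooth positive data give smooth solutions \cite{MM}. With a potential, even constant data can produce the worst singularity that Theorem \ref{thm:plan} allows.

\begin{thm}\label{thm:ex}
Let $H(p)=p^2/2$, $\theta>0$, $T>0$, and $m_0=m_T\equiv1$. There exists $V\in C^\infty([0,T]\times\T)$ such that the minimizer of Problem \ref{prob:min} is smooth and positive for $t<T/4$, and
\[
m^\theta(T/4,x)=k_1|x|^{2/3},\qquad v(T/4,x)=k_2\,x^{1/3}
\]
for small $|x|$, with $k_1,k_2>0$. Thus, the exponents in Theorems \ref{thm:main} and \ref{thm:plan} cannot be improved.
\end{thm}

We sketch the proof of Theorem \ref{thm:main}. Where \eqref{eq:key} fails, $(v,q)$ can be used as local coordinates, and \eqref{eq:key} becomes a lower bound for the gradient of $t(v,q)$. Because $\cH$ depends on $(t,x)$, this hodograph transform does not linearize the system. For $V=0$, the two conserved quantities in \cite[Section 4]{DDGR}, momentum and energy, generate a four-parameter family of exact solutions. We show that, for every $\cH$ as above, this family persists up to errors that vanish to infinite order at the vacuum. We then prove a minimum principle for the parameters of the member that is tangent to the given solution.

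Comparison with tangent solutions is a classical device in two dimensions; see, for example, \cite{FO}. A sharp gradient estimate for an autonomous degenerate equation in the plane, also based on a maximum principle, was recently obtained in \cite{Orth}.

Section \ref{sec:hod} contains the hodograph formulation, and Section \ref{sec:cons} the construction of the model solutions. We prove Theorem \ref{thm:main} in Section \ref{sec:est} and Theorem \ref{thm:plan} in Section \ref{sec:plan}. The example is built in Section \ref{sec:ex}.

\section{The hodograph formulation}\label{sec:hod}

In Sections \ref{sec:hod}--\ref{sec:est}, we assume (A1)--(A3) and write $\zeta=(t,x)$ and $U=(v,q)$. The assumptions are preserved by translations and dilations of $\zeta$, with $u$ rescaled accordingly. Hence, by a covering argument, it suffices to prove \eqref{eq:key} in the disc $B_{1/2}$ for a solution defined near $\overline B_2$. Enlarging $M$, we suppose that $|v|\le M$ and $0<q\le M$. Constants, including those in $O(\cdot)$, depend only on $\cH$, $\theta$, and $M$.

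\subsection{From the MFG to a system for the velocity and the pressure}

Let $D=\partial_t+v\partial_x$ and $p=u_x$. Differentiating the Hamilton--Jacobi equation, we get $Dp=\cH_x+\cH_qq_x$. Together with the transport equation, this gives
\begin{equation}\label{eq:sys}
Dv=\kappa q_x+\mu qv_x+F,\qquad Dq=-\theta qv_x,
\end{equation}
where
\[
\kappa=-\cH_{pp}\cH_q,\qquad \mu=\theta\cH_{pq},\qquad F=-\cH_{pt}-v\cH_{px}-\cH_{pp}\cH_x .
\]
By (A1) and (A2), these are smooth functions of $(\zeta,U)$ for $q\ge0$. By (A3), $q\mu^2<4\theta\kappa$. The Jacobian of $\zeta\mapsto U$ is
\begin{equation}\label{eq:jac}
\Delta=q_xDv-v_xDq=J+Fq_x,\qquad J=\kappa q_x^2+\mu qv_xq_x+\theta qv_x^2,
\end{equation}
and $J$ is comparable to $q_x^2+qv_x^2$. For $\eps>0$, define
\[
\Sigma=\big\{\zeta\in\overline B_2:\ 0<|(v_x,q_x)|\le\eps\Delta\big\}.
\]
We take $\eps$ so small that $\eps|F|\le1/2$. On $\Sigma$, we then have $\Delta\le2J\le C|(v_x,q_x)|^2$. Thus, $|(v_x,q_x)|\ge1/(C\eps)$ there, and $\Sigma$ is compact.

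\subsection{From the system to the hodograph equation}

Near a point of $\Sigma$, we regard $\zeta$ as a function of $U$. Set
\[
P=(A,B)=(t_v,t_q)=\frac{(q_x,-v_x)}{\Delta},\qquad N=|P|,
\]
so that $0<N\le\eps$ on $\Sigma$. Our goal is a positive lower bound for $N$.

Since $x_v=-q_t/\Delta$, $x_q=v_t/\Delta$, and $1/\Delta=Ax_q-Bx_v$, the system \eqref{eq:sys} is equivalent to
\begin{equation}\label{eq:hod}
x_v=vA-\theta qB,\qquad x_q=vB+R,\qquad R=\frac{\kappa A-\mu qB+\theta qFB^2}{1-FA}.
\end{equation}
We call $\Xi=(\zeta,U,P)$ the \emph{jet} of the map $U\mapsto\zeta$. We write \eqref{eq:hod} as
\[
\zeta_v=Z^1(\Xi),\quad \zeta_q=Z^2(\Xi),\qquad Z^1=(A,vA-\theta qB),\quad Z^2=(B,vB+R).
\]
The identity $x_{vq}=x_{qv}$ gives
\begin{equation}\label{eq:second}
\cL t+e=0,\qquad \cL=a\,\partial_v^2+qd\,\partial_v\partial_q+\theta q\,\partial_q^2,
\end{equation}
where, in terms of the partial derivatives of $R(\Xi)$,
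\[
a=R_A,\qquad d=\frac{R_B}{q}=\frac{2\theta FB-\mu}{1-FA},\qquad e=(1+\theta)B+R_v+R_\zeta\cdot Z^1 .
\]
The functions $a,d,e,Z^1,Z^2$ are smooth in $\Xi$ up to $q=0$. At $P=0$, we have $a=\kappa$, $d=-\mu$, $e=0$, and $Z^1=Z^2=0$. Therefore, after reducing $\eps$, we have $4\theta a-qd^2\ge1/C$ for $N\le\eps$. In particular, $\cL$ is elliptic for $q>0$, and
\begin{equation}\label{eq:det}
\mathcal D(\gamma):=a\gamma_2^2-qd\gamma_1\gamma_2+\theta q\gamma_1^2\ge\frac1C\big(\gamma_2^2+q\gamma_1^2\big)\qquad\text{for all }\gamma\in\R^2.
\end{equation}

\subsection{A chain rule}

We say that a function $\Gamma(\Xi)$ is \emph{tame} at a jet with $0<N\le\eps$ if, at that jet,
\[
N^{j+k}\,|\partial_U^i\partial_\zeta^j\partial_P^k\Gamma|\le C\qquad\text{for }1\le i+j+k\le2 .
\]
In that case, we set $\gamma=(\gamma_1,\gamma_2)=N\Gamma_P$, which is bounded.

For a smooth map $U\mapsto\zeta$, let $h=\nabla^2t/N$ be its normalized Hessian, with entries $h_{vv},h_{vq},h_{qq}$. We say that the map has \emph{defect} $\rho\le1$ at a point if the residuals $\zeta_v-Z^1(\Xi)$ and $\zeta_q-Z^2(\Xi)$, and their derivatives up to order two, are bounded by $\rho N$ there. Below, $\nabla\Gamma$ and $\cL\Gamma$ refer to the function $U\mapsto\Gamma(\Xi(U))$.

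\begin{lem}\label{lem:chain}
Let $\Gamma$ be tame at $\Xi$. Every solution of \eqref{eq:hod} with jet $\Xi$ at a point satisfies, at that point,
\begin{align}
&a h_{vv}+qd\,h_{vq}+\theta q\,h_{qq}=-e/N,\label{eq:c1}\\
&\nabla\Gamma=b+h\gamma,\label{eq:c2}\\
&\cL\Gamma=Q_0(h_{vv},h_{vq})+\gamma_2h_{qq}\,Q_1(h_{vv},h_{vq})+q\,h_{qq}\,Q_2(h).\label{eq:c3}
\end{align}
Here, $b\in\R^2$, $Q_0$ is a polynomial of degree at most two, and $Q_1,Q_2$ are affine. The vector $b$ and the coefficients of the $Q_i$ are bounded and depend only on $\Gamma$ and $\Xi$. Moreover, if $\mathbf a$ is the symmetric coefficient matrix of $\cL$,
\begin{equation}\label{eq:c4}
\cL\Gamma=N^2\operatorname{tr}(\mathbf a\,h\,\Gamma_{PP}\,h)+O\big(1+|h|+N|h|^2\big).
\end{equation}
For a map with jet $\Xi$, defect $\rho$, and $|h|\le C$, the identities \eqref{eq:c1}--\eqref{eq:c3} hold up to errors $O(\rho)$.
\end{lem}

\begin{proof}
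In this proof, $\partial_v$ and $\partial_q$ denote total derivatives along the map. For a solution,
\[
\partial_v\Xi=\big(Z^1,(1,0),N(h_{vv},h_{vq})\big),\qquad
\partial_q\Xi=\big(Z^2,(0,1),N(h_{vq},h_{qq})\big),
\]
with $Z^1,Z^2=O(N)$. Identity \eqref{eq:c1} is \eqref{eq:second}, and \eqref{eq:c2} is the chain rule. Next,
\begin{align*}
\cL\Gamma={}&\Gamma_A\cL A+\Gamma_B\cL B+\Gamma_\zeta\cdot\cL\zeta\\
&+a\,\Gamma''[\partial_v\Xi,\partial_v\Xi]+qd\,\Gamma''[\partial_v\Xi,\partial_q\Xi]+\theta q\,\Gamma''[\partial_q\Xi,\partial_q\Xi].
\end{align*}
Differentiating \eqref{eq:second} and \eqref{eq:hod}, we obtain
\begin{align*}
\cL A&=-(\partial_va)t_{vv}-q(\partial_vd)t_{vq}-\partial_ve,\\
\cL B&=-(\partial_qa)t_{vv}-\partial_q(qd)\,t_{vq}-\theta t_{qq}-\partial_qe,\\
\cL\zeta&=a\,\partial_vZ^1+qd\,\partial_vZ^2+\theta q\,\partial_qZ^2 .
\end{align*}
A total derivative of a smooth function of $\Xi$ is a bounded term plus $N$ times a bounded linear form in $h$. If the function vanishes at $P=0$, as $e$, $Z^1$, and $Z^2$ do, the first term is $O(N)$. Thus, each of the three preceding expressions is $N$ times a polynomial in $h$ of degree at most two with bounded coefficients, and the quadratic coefficients are $O(N)$. Since $\Gamma$ is tame, this proves \eqref{eq:c4}.

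The derivative $\partial_v$ does not produce $h_{qq}$. Hence, $h_{qq}$ appears in $\cL\Gamma$ only in terms with a factor $q$ and in $\Gamma_B\cL B=\gamma_2\cL B/N$, which is affine in $h_{qq}$. This proves \eqref{eq:c3}.

For a map with defect $\rho$, the same computations apply. The first and second derivatives of $\zeta$ acquire errors $O(\rho N)$, and so do \eqref{eq:second} and its first derivatives. By tameness and the bound on $h$, these errors contribute $O(\rho)$.
\end{proof}

\section{Conserved quantities and model solutions}\label{sec:cons}

Consider first $\cH=p^2/2-q$, for which $\kappa=1$ and $\mu=F=0$. The momentum and the energy per unit mass are $v$ and $v^2/2-G(m)$. Their integrals against $m$ are conserved, both in the continuum \cite{GNS} and in the particle system \cite[Section 4]{DDGR}. These two functions also solve \eqref{eq:second}. Indeed, for all $c,\omega\in\R^2$,
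\begin{equation}\label{eq:exact}
\begin{aligned}
t&=c_1+\omega_1v+\omega_2\Big(\frac{v^2}2-\frac q{1+\theta}\Big),\\
x&=c_2+\omega_1\Big(\frac{v^2}2+q\Big)+\omega_2\Big(\frac{v^3}3+\frac{\theta vq}{1+\theta}\Big)
\end{aligned}
\end{equation}
solves \eqref{eq:hod}. The next lemma extends this family to a general $\cH$. We write $O(q^\infty)$ for a quantity bounded by $C_jq^j$ for every $j$.

\begin{lem}\label{lem:model}
There exist $\omega_0>0$ and a smooth map $S=(S^1,S^2)(U;c,\omega)$, defined for $|v|\le M+1$, $0\le q\le1$, $|c|\le3$, and $|\omega|\le\omega_0$, with the following properties.
\begin{enumerate}
\item[(i)] $S(U;c,0)=c$.
\item[(ii)] The residuals of $U\mapsto S(U;c,\omega)$ in \eqref{eq:hod}, and their derivatives in $U$, are $|\omega|\,O(q^\infty)$.
\item[(iii)] The matrix $\partial_\omega\nabla_US^1$ is invertible at $q=0$, $\omega=0$.
\end{enumerate}
\end{lem}

\begin{proof}
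We look for formal series $t=\sum_jt_j(v)q^j$ and $x=\sum_jx_j(v)q^j$, starting with
\[
t_0=c_1+\omega_1v+\omega_2v^2/2,\qquad x_0=c_2+\omega_1v^2/2+\omega_2v^3/3 .
\]
For small $\omega_0$, the denominator of $R$ does not vanish at $q=0$. Let $R_j$ be the coefficient of $q^j$ in the expansion of $R$. The variable $B$ enters $R$ only through $qB$ and $qB^2$. Hence, $R_j$ is a smooth function of $v$ and of $t_i,t_i',x_i$ with $i\le j$. The system \eqref{eq:hod} holds to all orders if and only if
\[
x_j'=vt_j'-\theta j\,t_j,\qquad (j+1)(x_{j+1}-vt_{j+1})=R_j\qquad\text{for all }j\ge0.
\]
The first equation holds for $j=0$. The remaining ones are solved by the recursion
\[
t_{j+1}=-\frac{R_j'}{(j+1)\big(1+\theta(j+1)\big)},\qquad x_{j+1}=vt_{j+1}+\frac{R_j}{j+1}.
\]
All coefficients are smooth in $(v,c,\omega)$. By induction, those with $j\ge1$ vanish at $\omega=0$.

Let $\psi$ be a smooth cutoff equal to $1$ near $0$. By Borel's construction \cite[Theorem 1.2.6]{Ho}, if $r_j\to0$ fast enough, then
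\[
S=(t_0,x_0)+\sum_{j\ge1}\psi(q/r_j)\,q^j\,(t_j,x_j)
\]
is smooth and has the preceding Taylor series at $q=0$. It satisfies (i). Its residuals are smooth, vanish at $\omega=0$, and vanish to infinite order at $q=0$, which gives (ii). Finally, at $q=0$,
\[
S^1_v=\omega_1+\omega_2v,\qquad S^1_q=-\frac{\kappa\,\omega_2+\kappa_v(\omega_1+\omega_2v)}{1+\theta}+O(|\omega|^2),
\]
with $\kappa$ and $\kappa_v$ evaluated at $(c,v,0)$. Since $\kappa>0$, (iii) follows.
\end{proof}

For fixed $U$, the map $(c,\omega)\mapsto(S,\nabla_US^1)$ is the identity on $\{\omega=0\}$. By (iii), its differential is invertible there when $q$ is small. We apply the inverse function theorem along this compact set and reduce $\eps$ for the last time. This gives $q_0\in(0,1)$ and smooth functions $c(\Xi)$, $\omega(\Xi)$, defined near the set $\{|\zeta|\le2,\ |v|\le M,\ 0\le q\le q_0,\ N\le\eps\}$, such that
\[
\zeta=S(U;c,\omega),\qquad P=\nabla_US^1(U;c,\omega).
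\]
Thus, each such jet is the jet of a model solution, and \emph{the functions $c$ and $\omega$ are constant along that model solution}. Moreover, $\omega$ and $c-\zeta$ vanish at $P=0$, and
\begin{equation}\label{eq:comp}
N/C\le|\omega|\le CN,\qquad |c-\zeta|\le CN.
\end{equation}

\section{The a priori estimate}\label{sec:est}

In this section, we prove Theorem \ref{thm:main}. Let $\chi(\zeta)=1-|\zeta|^2$. We bound $\chi/N$ on $\Sigma$ by using one auxiliary function near the vacuum and another away from it.

\subsection{Near the vacuum}

\begin{lem}\label{lem:near}
There exist $n\ge2$, $q_1\in(0,q_0)$, and $\eps_1\in(0,\eps)$ such that
\[
\Theta_1=\frac{\chi(c)}{|\omega|}\exp(q^n),
\]
evaluated along the solution, has no local maximum at a point of $\Sigma$ with $q\le q_1$ and $N\le\eps_1\chi(\zeta)$. At such points, $1/2\le\chi(c)/\chi(\zeta)\le2$.
\end{lem}

\begin{proof}
The last claim follows from \eqref{eq:comp} if $\eps_1$ is small. Let $\Gamma=\log|\omega|-\log\chi(c)$. Because $\omega$ is smooth, vanishes at $P=0$, and satisfies \eqref{eq:comp}, the function $\log|\omega|$ is tame, and $P\cdot\partial_P\log|\omega|=1+O(N)$. The weighted derivatives in the definition of tameness are $O(N)$ for $c$. Hence, they are $O(\eps_1)$ for $\log\chi(c)$. We fix $\eps_1$ so small that $\Gamma$ is tame and $|\gamma|\ge1/2$. All constants below are independent of $n$.

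Suppose that $\Theta_1$ has a local maximum at a point as in the statement. Then, $\Gamma-q^n$ has a local minimum in the variable $U$, and so
\begin{equation}\label{eq:min}
\nabla\Gamma=(0,s),\qquad \cL\Gamma\ge\theta(n-1)s,\qquad\text{where } s=nq^{n-1}.
\end{equation}
Consider the model solution with the same jet at this point. By Lemma \ref{lem:model} and \eqref{eq:comp}, its normalized Hessian, $h^0$, is bounded, and its defect is $O(q^\infty)$. Along it, $\Gamma$ is constant. We apply Lemma \ref{lem:chain} to both maps and subtract. By \eqref{eq:c1} and \eqref{eq:c2}, the symmetric matrix $k=h-h^0$ satisfies
\begin{equation}\label{eq:lin}
\begin{aligned}
\gamma_1k_{vv}+\gamma_2k_{vq}&=O(q^\infty),\\
\gamma_1k_{vq}+\gamma_2k_{qq}&=s+O(q^\infty),\\
ak_{vv}+qd\,k_{vq}+\theta q\,k_{qq}&=O(q^\infty).
\end{aligned}
\end{equation}
The determinant of this system is $\mathcal D(\gamma)$. By \eqref{eq:det} and $|\gamma|\ge1/2$, we have $\mathcal D(\gamma)\ge(\gamma_2^2+q)/C$. Cramer's rule gives
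\[
(k_{vv},k_{vq},k_{qq})=\frac{s}{\mathcal D(\gamma)}\big(-\theta q\gamma_2,\ \theta q\gamma_1,\ a\gamma_2-qd\gamma_1\big)+O(q^\infty).
\]
Consequently,
\[
\delta:=|k_{vv}|+|k_{vq}|+\big(|\gamma_2|+\sqrt q\big)|k_{qq}|\le Cs+O(q^\infty).
\]
This does not bound $k_{qq}$ by $Cs$. However, in \eqref{eq:c3}, the entry $h_{qq}$ always comes with a factor $\gamma_2$ or $q$, and $h_{qq}^2$ comes with a factor $q$. Subtracting the two versions of \eqref{eq:c3} and using that $h^0$ is bounded, we find
\[
\cL\Gamma\le C(\delta+\delta^2)+O(q^\infty)\le C_1(s+s^2)+O(q^\infty).
\]
Now, fix $n$ with $\theta(n-1)>2C_1+1$. Then, choose $q_1$ so small that, for $q\le q_1$, the defect is at most $1$, $s\le1$, and the last error term is at most $s$. We obtain $\cL\Gamma\le(2C_1+1)s$. Since $s>0$, this contradicts \eqref{eq:min}.
\end{proof}

\begin{rem}
Solving \eqref{eq:lin} can multiply errors by $1/q$, whereas the gain in \eqref{eq:min} is only of order $q^{n-1}$. This is why the model solutions must be accurate to high order and why the cutoff is evaluated at $c$ instead of $\zeta$.
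\end{rem}

\subsection{Away from the vacuum}

Let $\mathbf a_0(\zeta,U)$ be the value of $\mathbf a$ at $P=0$, and set $\|P\|^2=\mathbf a_0P\cdot P$. For $q\ge q_1/2$, this norm is comparable to $N$. The next lemma perturbs the classical fact that $\log|\nabla f|$ is harmonic when $f$ is a planar harmonic function without critical points.

\begin{lem}\label{lem:far}
Let $w(q)=\exp(Kq)-\exp(3Kq_1/4)$. For each large enough $K$, there exists $\eps_2\in(0,\eps_1)$ such that
\[
\Theta_2=\frac{\chi(\zeta)}{\|P\|}\exp(w(q))
\]
has no local maximum at a point of $\Sigma$ with $q\ge q_1/2$ and $N\le\eps_2\chi(\zeta)$.
\end{lem}

\begin{proof}
At such points, $\Gamma=\log\|P\|-\log\chi(\zeta)$ is tame, and $|\gamma|\ge1$ because $P\cdot\Gamma_P=1$. Constants in this proof do not depend on $K$. By \eqref{eq:det}, the linear system \eqref{eq:c1}--\eqref{eq:c2} for $h$ is uniformly invertible. Hence, $|h|\le C(1+|\nabla\Gamma|)$.

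In \eqref{eq:c4}, we may replace $\mathbf a$ by $\mathbf a_0$, since they differ by $O(N)$. We write $\tilde h=\mathbf a_0^{1/2}h\,\mathbf a_0^{1/2}$ in an orthonormal basis whose first vector is parallel to $\mathbf a_0^{1/2}P$. Then,
\[
\|P\|^2\operatorname{tr}(\mathbf a_0h\,\Gamma_{PP}h)=\operatorname{tr}(\tilde h^2)-2(\tilde h_{11}^2+\tilde h_{12}^2)=(\tilde h_{22}-\tilde h_{11})\operatorname{tr}\tilde h .
\]
By \eqref{eq:c1}, $\operatorname{tr}\tilde h=O(1+N|h|)$. Therefore,
\[
\cL\Gamma\le C\big(1+|\nabla\Gamma|+N|\nabla\Gamma|^2\big).
\]
At a local maximum of $\Theta_2$, we have $\nabla\Gamma=(0,w')$ and $\cL\Gamma\ge\theta qw''\ge\theta q_1Kw'/2$. Since $w'\ge K\ge1$, it follows that $\theta q_1K/2\le C(2+Nw')$. This is impossible if $\theta q_1K>6C$ and $\eps_2w'(M)\le1$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

First, we prove \eqref{eq:key}. At points of $\Sigma$ with $q_1/2\le q\le q_1$ and $N\le\eps_1\chi(\zeta)$, Lemma \ref{lem:near} and \eqref{eq:comp} give
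\[
C_2^{-1}\le\exp(w(q))\,\Theta_1/\Theta_2\le C_2,
\]
with $C_2$ independent of $K$. We fix $K$ as in Lemma \ref{lem:far} and so large that $w(q_1/2)<-\log C_2$ and $w(q_1)>\log C_2$. At those points,
\begin{equation}\label{eq:glue}
\Theta_1>\Theta_2\ \text{ if }q=q_1/2,\qquad \Theta_2>\Theta_1\ \text{ if }q=q_1 .
\end{equation}
Suppose that $\Sigma$ is not empty. We maximize $\Theta_1$ on the compact set $\Sigma\cap\{q\le q_1\}$ and $\Theta_2$ on the compact set $\Sigma\cap\{q\ge q_1/2\}$, ignoring either set if it is empty. Let $\Theta^*$ be the larger maximum.

If $\Theta^*$ exceeds a suitable constant, then \eqref{eq:comp} shows that $N\le\eps_2\chi(\zeta)$ at a point where it is attained. In particular, $|\zeta|<1$ and $N<\eps$, so this point is interior to $\Sigma$. By \eqref{eq:glue}, it is either a local maximum of $\Theta_1$ with $q<q_1$ or a local maximum of $\Theta_2$ with $q>q_1/2$. Lemmas \ref{lem:near} and \ref{lem:far} exclude both cases.

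Thus, $\Theta^*\le C$. Using \eqref{eq:comp} again, we get $\chi(\zeta)\le CN$ on $\Sigma$. Hence, $\Delta\le C|(v_x,q_x)|$ in $\Sigma\cap B_{1/2}$. Outside $\Sigma$, this inequality holds by definition. In view of \eqref{eq:jac}, we obtain \eqref{eq:key}.

Next, we prove \eqref{eq:holder}, using \eqref{eq:key} on a disc slightly larger than $O'$. Multiplying \eqref{eq:key} by $q$, we find
\[
(\sqrt q\,q_x)^2+(qv_x)^2\le C\big(\sqrt q\,|q_x|+q|v_x|\big).
\]
Hence, $\sqrt q\,q_x$ and $Dq=-\theta qv_x$ are bounded. Therefore, $q^{3/2}$ is Lipschitz, and $q$ is bounded in $C^{2/3}$.

It remains to estimate $u$. The passage from $q\in C^\beta$ to $u\in C^{1,\beta/2}$ appears in \cite{CMP} for the quadratic Hamiltonian; we give an argument for \eqref{eq:gen}. Fix a point $(t_0,x_0)$, and let $y(t)$ solve $\dot y=v(t,y)$ with $y(t_0)=x_0$. For small $r>0$, let
\[
\ell(t)=r\big(1-r^{-2/3}|t-t_0|\big),\qquad |t-t_0|\le r^{2/3}.
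\]
Denote by $p^0$ and $p^\pm$ the values of $u_x$ along $y$ and $y\pm\ell$. By the Hamilton--Jacobi equation, the $C^{2/3}$ bound for $q$, and the uniform convexity of $\cH$ in $p$ on compact sets,
\[
\frac d{dt}\big[u(t,y\pm\ell)-u(t,y)\big]\ge\frac1C(p^\pm-p^0)^2\pm p^\pm\dot\ell-Cr^{2/3}\ge\pm p^0\dot\ell-Cr^{2/3},
\]
where we used $\dot\ell^2=r^{2/3}$. Thus, the derivative of $u(t,y+\ell)+u(t,y-\ell)-2u(t,y)$ is at least $-Cr^{2/3}$. This function vanishes at both endpoints $t_0\pm r^{2/3}$. Consequently,
\[
|u(t_0,x_0+r)+u(t_0,x_0-r)-2u(t_0,x_0)|\le Cr^{4/3}.
\]
Summing over dyadic scales gives $|u(t,x+r)-u(t,x)-ru_x(t,x)|\le C|r|^{4/3}$. Hence, $u_x$ is bounded in $C^{1/3}$ in the variable $x$, and so is $u_t=\cH$.

Because $(u_x)_t=(u_t)_x$, the average of $u_x$ over an interval of length $r$ changes by at most $Cr^{1/3}$ in time $r$. Therefore, $u_x$ is also bounded in $C^{1/3}$ in $t$, and the same holds for $u_t=\cH$. \qed

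\section{The planning problem with a potential}\label{sec:plan}

In this section, we assume (A4) and prove Theorem \ref{thm:plan}. Theorem \ref{thm:main} requires positive solutions, which need not exist on $[0,T]$. We construct them on short time intervals.

\subsection{Existence of positive solutions on short intervals}

We first recall the usual verification argument.

\begin{lem}\label{lem:ver}
Let $(m,v)$ be admissible in Problem \ref{prob:min}, with $m$ continuous. Suppose that $u\in C^1([0,T]\times\T)$ satisfies $-u_t+H(u_x)+V\le m^\theta$. Suppose also that, in $\{m>0\}$, equality holds and $v=-H'(u_x)$. Then, $(m,v)$ is the minimizer.
\end{lem}

\begin{proof}
Let $(\tilde m,\tilde v)$ be admissible. By the convexity of $m\mapsto mG(m)$,
\[
\J(\tilde m,\tilde v)-\J(m,v)\ge\iint(L(\tilde v)+m^\theta-V)\tilde m-\iint(L(v)+m^\theta-V)m .
\]
We have $L(\tilde v)+m^\theta-V\ge-(u_t+\tilde vu_x)$, with equality in $\{m>0\}$ when $\tilde v=v$. Since $\iint(u_t+\tilde vu_x)\tilde m$ depends only on $m_0$ and $m_T$, the right-hand side is non-negative.
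\end{proof}

\begin{lem}\label{lem:exist}
There exists $\tau_0=\tau_0(H,V)\in(0,1]$ such that, on each closed subinterval of $[0,T]$ of length $\tau\le\tau_0$, Problem \ref{prob:mfg} with smooth positive data has a smooth solution with $m>0$.
\end{lem}

\begin{proof}
We translate the interval to $[0,\tau]$ and use the quantile formulation of \cite[Section 2]{DDGR}. Let $X_0,X_1:\R\to\R$ be quantile functions of the data, with $X_i(z+1)=X_i(z)+1$ and $0<\alpha\le X_i'\le\beta$. Let $W$ be a smooth function on $\R$ such that $W(\xi)=G(1/\xi)$ on $[\alpha/2,2\beta]$ and $W''$ lies between two positive constants. We minimize
\[
\int_0^\tau\!\!\int_0^1\big(L(X_t)+W(X_z)-V(t,X)\big)\,dz\,dt
\]
over $s\in\R$ and over $X$ such that $X-z$ is $1$-periodic in $z$, $X(0,\cdot)=X_0$, and $X(\tau,\cdot)=X_1(\cdot+s)$. The functional is coercive, also in $s$, and so a minimizer exists. By the regularity theory for uniformly convex scalar problems \cite{LU}, it is smooth up to the boundary. With $p=-L'(X_t)$, the Euler--Lagrange equation is $p_t=W''(X_z)X_{zz}+V_x$, or
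\begin{equation}\label{eq:EL}
X_{tt}=-H''(p)\big(W''(X_z)X_{zz}+V_x(t,X)\big).
\end{equation}
Thus, $\xi=X_z$ solves the linear elliptic equation
\[
\xi_{tt}+(H''W''\xi_z)_z-\frac{H'''}{H''}V_x\,\xi_t+H''V_{xx}\,\xi=0 .
\]
The last two coefficients are bounded in terms of $H$ and $V$ only. Hence, for $\tau\le\tau_0(H,V)$, the function $2-t^2/\tau^2$ is a positive strict supersolution, and $1+t^2/\tau^2$ is a subsolution. The maximum principle therefore applies and gives
\[
\frac\alpha2\Big(1+\frac{t^2}{\tau^2}\Big)\le\xi\le\beta\Big(2-\frac{t^2}{\tau^2}\Big).
\]
In particular, $W''(\xi)=\theta\xi^{-\theta-2}$ along the solution, and $X(t,\cdot)$ is a diffeomorphism.

We now regard $m=1/\xi$ and $p$ as functions of $(t,x)$, where $x=X(t,z)$. They satisfy
\[
m_t-(mH'(p))_x=0,\qquad p_t=\big(H(p)+V-m^\theta\big)_x .
\]
In particular, $\int_\T p\,dx$ is constant. The functions $X(t,z+\sigma t)$ are admissible, and differentiating their cost at $\sigma=0$ gives $\iint L'(X_t)X_z\,dz\,dt=0$. Hence, $\int_\T p\,dx=0$. So, there is a periodic $u$ with $u_x=p$ and $u_t=H(p)+V-m^\theta$.
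\end{proof}

\subsection{Uniform estimates}

The next proof uses a two-point comparison in the manner of \cite{AC} and Bernstein's method, as in \cite{Lions}.

\begin{lem}\label{lem:unif}
Let $I'$ be a compact subinterval of $(0,\tau)$. The solutions in Lemma \ref{lem:exist} satisfy $m+|u_x|\le C$ in $I'\times\T$, with $C$ independent of the data.
\end{lem}

\begin{proof}
We begin with $m$. Let $\eta(t)=\lambda t(\tau-t)$, with $\lambda>0$ small. We claim that
\[
X(t,z')-X(t,z)-\eta(t)\sinh(z'-z)\ge0\qquad\text{for }0\le z'-z\le1 .
\]
This holds if $t\in\{0,\tau\}$ or $z'-z\in\{0,1\}$. If the claim fails, then, by periodicity, the left-hand side has a negative interior minimum. At that point, write $r=z'-z$ and $[f]=f(t,z')-f(t,z)$. We have $X_z=\eta\cosh r$ at both $z$ and $z'$, and
\begin{gather*}
X_{zz}(t,z')\ge\eta\sinh r,\qquad -X_{zz}(t,z)\ge\eta\sinh r,\\
0<[X]<\eta\sinh r,\qquad [X_t]=\eta'\sinh r,\qquad [X_{tt}]\ge\eta''\sinh r .
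\end{gather*}
By (A4), $|[H''(p)V_x]|\le C(|[X_t]|+[X])$. Subtracting \eqref{eq:EL} at the two points and dividing by $\sinh r$, we get
\[
-2\lambda\le-\frac{2\theta}{\Lambda}(\cosh1)^{-\theta-2}\,\eta^{-\theta-1}+C(|\eta'|+\eta).
\]
This is false for small $\lambda$, which proves the claim. Letting $z'\to z$, we obtain $m\le1/\eta$.

Next, we bound $u$. Choose $0<t_1<t_2<\tau$ with $I'\subset(t_1,t_2)$. On $[t_1,t_2]\times\T$, the function $V-q$ is bounded. Along any curve $y$, we have $\frac d{dt}u(t,y)\ge-L(\dot y)-C$. Along the trajectories, $Du=-L(v)+V-q\le C$. Using trajectories for the first and last inequalities below and straight lines for the second, we get
\[
\max u(t,\cdot)\le\max u(t_1,\cdot)+C\le\min u(t_2,\cdot)+2C\le\min u(t',\cdot)+3C
\]
for all $t,t'\in[t_1,t_2]$. Thus, after adding a constant, $|u|\le C$ there.

Finally, we bound $p=u_x$. Let $\sigma=\theta qH''(p)$, and consider the elliptic operator
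\[
\cA f=D(Df)+m^{-1}(m\sigma f_x)_x .
\]
From $Dp=V_x-q_x$, $Dq=\sigma p_x$, and $Du=H-pH'+V-q$, we compute
\begin{align*}
\cA p&=DV_x,\\
\cA u&=-(2+\theta)H''p\,Dp+\theta qH'''p\,p_x+(1+\theta)H''p\,V_x+DV .
\end{align*}
Now, let $\eta=(t-t_1)(t_2-t)$ and $\phi=\lambda\exp(u)$, with a new small $\lambda>0$. Consider a maximum point of $\eta|p|\exp(\phi)$ in $[t_1,t_2]\times\T$. We may suppose that $|p|$ is large there, so that $p^2/C\le|Du|\le Cp^2$. At this point,
\[
p_x=-\phi p^2,\qquad Dp=-p\,(\eta'/\eta+\phi Du).
\]
Therefore, with $C$ independent of $\lambda$,
\begin{align*}
0&\ge\cA\big(\log|p|+\log\eta+\phi\big)\\
&=\frac{\cA p}p-\frac{(Dp)^2+\sigma p_x^2}{p^2}+(\log\eta)''+\phi\,\cA u+\phi\big((Du)^2+\sigma p^2\big)\\
&\ge\frac1C\,\phi p^4-C\phi^2p^4-C\eta^{-2}.
\end{align*}
Because $u$ is bounded, we can fix $\lambda$ so that the first term absorbs the second. Then, $\eta^2p^4\le C$ at the maximum point. Hence, $\eta|p|\le C$ in $[t_1,t_2]\times\T$.
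\end{proof}

\subsection{Proof of Theorem \ref{thm:plan}}

Let $I$ have length at most $\tau_0$, and let $\J_I$ denote the cost on $I$. The restriction of $(m,v)$ to $I$ is the unique minimizer of $\J_I$ between its marginals.

We convolve $m$ and $mv$ in $x$ with the heat kernel at time $1/j$. This gives an admissible pair with smooth positive marginals. By Jensen's inequality and the continuity of $V$, its cost is at most $\J_I(m,v)+o(1)$. Let $(u_j,m_j)$ be the solution in Lemma \ref{lem:exist} with these marginals, and set $v_j=-H'(\partial_xu_j)$. By Lemma \ref{lem:ver},
\[
\limsup_{j\to\infty}\J_I(m_j,v_j)\le\J_I(m,v).
\]

We extend $V$ smoothly in time. The Hamiltonian $\cH=H(p)+V(t,x)-q$ satisfies (A1)--(A3). By Lemma \ref{lem:unif} and Theorem \ref{thm:main}, the bounds \eqref{eq:holder} hold on compact subsets of $I\times\T$, independently of $j$ and of the data. After adding constants to $u_j$ and extracting a subsequence, $u_j\to u$ in $C^1_{\rm loc}$ and $m_j\to\bar m$ locally uniformly. The limit inherits the Lipschitz and H\"older bounds. It solves the first equation of \eqref{eq:mfg} pointwise and the second in the sense of distributions.

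The integrals $\iint m_jv_j^2$ are bounded. Hence, the curves $m_j$ are uniformly $1/2$-H\"older continuous on $\overline I$ in the Wasserstein distance, and $\bar m$ has the same marginals as $m$. Let $\bar v=-H'(u_x)$. Since $L+G-V$ is bounded below, Fatou's lemma gives $\J_I(\bar m,\bar v)\le\J_I(m,v)$. By uniqueness, $\bar m=m$ and $\bar m\bar v=mv$. Covering $[\delta,T-\delta]$ by finitely many such intervals completes the proof. \qed

\section{Formation of a singularity from constant data}\label{sec:ex}

In this section, we prove Theorem \ref{thm:ex}. We follow the procedure used in \cite[Section 7]{DDGR} to generate test cases: choose $m$, recover $v$, and then compute $V$. The additional task is to keep $V$ smooth while a vacuum opens and closes.

\subsection{A splitting solution}

Take $c=0$ and $\omega=(0,1)$ in \eqref{eq:exact}, and call the time variable $s$. This gives
\begin{equation}\label{eq:cusp}
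q=(1+\theta)\Big(\frac{v^2}2-s\Big),\qquad x=\Big(\frac13+\frac\theta2\Big)v^3-\theta sv .
\end{equation}
For fixed $s$, we have $\partial_vx>0$ on $\{v^2\ge2s\}$, except at $v=s=0$. Hence, \eqref{eq:cusp} defines a smooth solution $(v^*,q^*)$ of $Dv=q_x$, $Dq=-\theta qv_x$, with $q^*>0$, outside the cusp
\[
\mathcal C=\{s\ge0,\ |x|\le\ell(s)\},\qquad \ell(s)=(2s)^{3/2}/3 .
\]
The function $q^*$ is even in $x$, and $v^*$ is odd. For $s>0$, both are smooth up to $x=\ell(s)$, where $q^*=0$, $q^*_x>0$, and $v^*=\ell'$. At $s=0$, we have $q^*=k_1|x|^{2/3}$ and $v^*=k_2x^{1/3}$.

Let $m^*=(q^*)^{1/\theta}$, extended by zero to $\mathcal C$. The continuity equation gives
\begin{equation}\label{eq:flux}
\partial_s\int_0^xm^*\,dy=-m^*v^*(s,x).
\end{equation}
In particular, this integral is smooth outside $\mathcal C$.

\subsection{Proof of Theorem \ref{thm:ex}}

First, we choose the density. Fix $x_1>0$ and $\delta<T/8$ small, with $\ell(2\delta)<x_1$ and such that $m^*(s,\cdot)$ has mass less than $1/2$ in $[-2x_1,2x_1]$ for $|s|\le2\delta$. By \eqref{eq:flux}, this mass is smooth in $s$. Thus, we can choose even probability densities $\hat m(s,\cdot)$ on $\T$, for $s\le2\delta$, that are smooth and positive outside $\mathcal C$ and satisfy
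\[
\hat m=1\ \text{ for }s\le-2\delta,\qquad \hat m=m^*\ \text{ for }s\ge-\delta,\ |x|\le x_1 .
\]
Let $s(t)$ be smooth and symmetric about $T/2$, with $s(t)=t-T/4$ for $t\le T/4+\delta$ and $\delta\le s(t)\le2\delta$ on $[T/4+\delta,T/2]$. Set
\[
m(t,x)=\hat m(s(t),x),\qquad mv=-\partial_t\int_0^xm\,dy .
\]
The pair $(m,v)$ is admissible and joins the constant density to itself. It is smooth outside the lens
\[
\mathcal V=\{m=0\}=\{T/4\le t\le3T/4,\ |x|\le\lambda(t)\},\qquad\lambda(t)=\ell(s(t)).
\]
By \eqref{eq:flux}, $v=s'(t)v^*(s(t),x)$ near $\mathcal V$.

Next, we define the potential outside $\mathcal V$ by $V_x=q_x-Dv$ and $V(t,1/2)=0$. The right-hand side is odd in $x$, so $V$ is even and periodic. It is smooth up to the two sides of the lens. Near the two tips, $s'=\pm1$, and so $q_x-Dv=0$. There, $V$ is a smooth function of $t$ alone. Hence, $V$ has a smooth even extension to $[0,T]\times\T$ that is independent of $x$ near the tips.

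It remains to verify optimality. We extend $v$ continuously to $\mathcal V$ by $v=x\lambda'/\lambda$, with $v=0$ at the tips. Since $v$ is odd, there is a periodic $u$ with $u_x=-v$. We choose $u(t,1/2)$ so that
\[
E:=-u_t+\tfrac12u_x^2+V-m^\theta
\]
vanishes at $x=1/2$. The function $u$ is continuous, and it is $C^1$ away from the tips. Because $E_x=Dv+V_x-q_x$, we have $E=0$ outside $\mathcal V$ and
\[
E=\frac{\lambda''}{2\lambda}(x^2-\lambda^2)+V(t,x)-V(t,\lambda)\qquad\text{in }\mathcal V .
\]
Near the tips, the last two terms cancel, $\lambda''>0$, and $\lambda\lambda''\to0$. Thus, $E\le0$ there, and $E\to0$ at the tips. In particular, $u$ is $C^1$ everywhere.

On the side $x=\lambda(t)$, we have $E=0$, and the derivative from inside is
\[
E_x=\lambda''+V_x=q_x(t,\lambda(t)^+)>0 .
\]
By symmetry, $E\le0$ near the whole boundary of $\mathcal V$. Therefore, $\{E>0\}$ has compact closure in the interior of $\mathcal V$. We subtract from $V$ a large non-negative smooth function supported in that interior, so that $E\le0$ everywhere. By Lemma \ref{lem:ver}, $(m,v)$ is the minimizer for this potential.

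At $t=T/4$ and for $|x|\le x_1$, the minimizer coincides with the splitting solution at $s=0$, which has the stated form. Finally, any better exponent in Theorem \ref{thm:main} would pass to this minimizer by the proof of Theorem \ref{thm:plan}. \qed

\section{Conclusion}

We proved an interior estimate for smooth positive solutions of one-dimensional first-order MFGs under (A1)--(A3) that does not depend on a lower bound for the density. For the planning problem under (A4), it gives a $C^{2/3}$ pressure and a $C^{1/3}$ velocity at intermediate times for every minimizer of finite cost. Both exponents are attained with a smooth potential and constant data.

Several questions remain. For non-separable Hamiltonians, our result is an a priori estimate, and we do not construct solutions with vacuum. The construction of the model solutions uses smooth coefficients, and we have not determined the minimal regularity needed for $V$. We also do not describe the free boundary in the presence of a potential. Finally, it would be useful to have a version of \eqref{eq:key} for the particle system of \cite{DDGR} that is uniform in the number of particles.

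\end{document}
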